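# THE ORACLE COMPLEXITY OF MINIMISING TAIL RISK FOR PIECEWISE LINEAR LOSSES OF INDEPENDENT INFINITELY DIVISIBLE FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how often a black-box loss must be evaluated to minimise its Value at Risk (VaR) or Conditional Value at Risk (CVaR) at a small tail level $\beta$. The loss is a maximum of $k$ unknown affine functions of $d$ independent risk factors with known laws, and each oracle call reveals an active piece. Let $L=\log(1/\beta)$. If the factors are infinitely divisible, we show that $(kdL/\varepsilon)^{O(\log L)}$ calls suffice for accuracy $\varepsilon$, with absolute constants and no model for the tails. The VaR guarantee needs no moments, and the CVaR guarantee needs a nonnegative, square-integrable loss. The exponent has the optimal order: certain Poisson factors require $d^{\Omega(\log L)}$ calls. If each factor is merely a sum of $m\le L$ i.i.d. terms, the worst-case cost is $\beta^{-1/m}$, up to logarithmic factors in the exponent. Computation between oracle calls is not counted.

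## 1 INTRODUCTION

Tail risk measures allow a planner to guard against losses that are severe but rarely seen. Let $\ell(X,\theta)$ be the loss of a decision $\theta\in\Theta$ when the risk factors take the value $X\in\mathbb R^d$. Its VaR and CVaR at level $\beta$ are

$$v_\beta(\theta)=\inf\{u:P(\ell(X,\theta)>u)\le\beta\},\qquad C_\beta(\theta)=\inf_{u\in\mathbb R}\left\{u+\beta^{-1}E(\ell(X,\theta)-u)^+\right\}.$$

The second infimum is attained at $v_\beta(\theta)$ (Rockafellar and Uryasev 2002). Write $c_\beta=\min_\theta C_\beta(\theta)$. Approximating this problem by a sample average takes of the order of $1/\beta$ scenarios, and evaluating the loss in one scenario may itself require solving a linear program.

Importance sampling (IS) reduces this burden if a good change of measure is available. He et al. (2024) and Aolaritei et al. (2025) adapt the sampler within a given family as the decision evolves, and obtain asymptotically optimal variances. Lam and Meesena (2026) bound the sampling complexity of stochastic gradient methods, given a safe starting point and efficient gradient estimators. Samplers built from dominating points require an explicit description of the loss (see, for example, Bai et al. 2022).

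Deo, Murthy and Sarker (2022) treat the loss as a black box. They combine retrospective approximation (Pasupathy 2010) with the self-structuring transformations of Deo and Murthy (2025), and reduce the sample requirement to $o(\beta^{-\epsilon})$ for every $\epsilon>0$. This guarantee is a limit as $\beta\to0$ for a fixed loss in a fixed dimension, and it rests on a regularly varying log-density. The decision scaling of Choi et al. (2026) is asymptotic in the same sense and uses a similar tail model. The amplified scenarios of Nemirovski and Shapiro (2006) give non-asymptotic sample sizes polynomial in $\log(1/\beta)$, but they secure feasibility of a conservative approximation rather than near-optimality.

These results leave open whether a black-box method can be efficient in the tail level and in the dimension together, and which property of the distribution would allow it. The obstacle is that a failure mode can hide. A piece of the loss may carry much of the tail risk and yet be active at only one of the $2^d$ corners of the region that appears safe.

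In this paper we show, for convex piecewise linear losses of independent factors, that divisibility removes this obstacle. Suppose each factor is a sum of $m$ i.i.d. terms. No other property of its law is needed: it may be discrete or continuous, light-tailed or heavy-tailed, and different from the laws of the other factors. Theorem 1 bounds the number of oracle calls in terms of $k$, $d$, $m$, $\beta$ and the accuracy alone. For infinitely divisible factors the bound is a polynomial of degree $O(\log\log(1/\beta))$. Theorem 2 shows that this degree cannot be lowered, that finite $m$ forces a cost of order $\beta^{-1/m}$, and that independence cannot simply be dropped. We know of no earlier guarantee for near-optimal black-box tail risk minimisation that is non-asymptotic, subexponential in the dimension, and free of a tail model.

Several ingredients are borrowed. Our outer loop collects affine pieces as in the L-shaped and stochastic decomposition methods (Van Slyke and Wets 1969; Higle and Sen 1991). Sampling in inverse proportion to a tail probability is the $1/k$ ensemble of Hesselbo and Stinchcombe (1995), and we combine p-values as Fisher (1932) did. The exponent $\log L$ comes from the support argument for integer programs of Eisenbrand and Shmonin (2006). The lower bounds hide a piece from the oracle in the manner of Nemirovski and Yudin (1983). Eisenbrand et al. (2026) study the related problem of testing containment in a convex set given by an oracle. Our contribution is Proposition 1, which uses divisibility to reach every hidden piece of significant probability, together with the matching lower bound.

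**Notation:** Throughout, $0<\beta\le1/10$ and $L=\log(1/\beta)$. The letters $C,c$, when not subscripted, denote positive absolute constants. We write $e_1,\dots,e_d$ for the coordinate vectors and $\|Z\|_2=(EZ^2)^{1/2}$ for a random variable $Z$. Minima over $\Theta$ are assumed to be attained.

## 2 FINDING HIDDEN PIECES WITH RANK-BASED IMPORTANCE SAMPLES

### 2.1 A Divisibility Model for the Factors and an Oracle Model for the Loss

**Assumption 1.** We have $X_i=\sum_{l=1}^m\xi_{l,i}$ for $i=1,\dots,d$. The entries of the $m\times d$ array $\xi$ are independent, and the entries within a column share a known law.

Independent infinitely divisible factors satisfy Assumption 1 for every $m$. Examples include the normal, Poisson, negative binomial, gamma, stable, Student, lognormal and Pareto laws, Weibull laws of shape at most one, and compound Poisson laws with arbitrary claim sizes (Steutel and van Harn 2004). A finite $m$ arises when arbitrary returns or demands are aggregated over $m$ i.i.d. periods.

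**Assumption 2.** The loss is $\ell(x,\theta)=\max_{j\le k}\ell_j(x,\theta)$, where each piece $\ell_j$ is affine in $x$. The bound $k$ is known, but the pieces are not. An oracle call at $(x,\theta)\in\mathbb R^d\times\Theta$ returns a piece, as a function of both arguments, that attains the maximum there.

No convexity in $\theta$ is required. Linear factor models $BX$, including all correlated normal vectors, are covered by absorbing $B$ into the pieces. A typical example is the two-stage loss

$$\ell(x,\theta)=f(\theta)+\min\{q^\top y:\ Gy\ge Bx-T\theta,\ y\ge0\},$$

assumed finite everywhere. Its pieces correspond to the dual vertices, and one simplex solve constitutes an oracle call.

### 2.2 A Uniform Hitting Guarantee

Suppose the pieces found so far keep the loss below a threshold on a polyhedron $K$, where $P(X\notin K)\le p$. An unknown piece exceeds that threshold on a halfspace $H$. We seek one distribution, built from $K$ alone, that hits $K\cap H$ whenever this set has probability at least $\delta p$.

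Fix $\delta\in(0,1)$ and $p\in[\delta^2\beta^4,1)$, and define

$$A=\frac{100(k+2d)\,d\,m\,L}{\delta},\qquad g=\log A,\qquad \Lambda=\log(1/p)+g,\qquad\rho=2+L/g.$$

Set $R=3$ if $m\ge100L^2$, and $R=\lceil8e\rho/m\rceil\lceil\log 8m\rceil$ otherwise. Put

$$t_*=\log_2\big((m+1)(L+3)\big),\qquad \nu=\lceil t_*+1\rceil(R+1).$$

A *rectangle* $D$ of the array is a run of consecutive rows crossed with an interval of columns. Its sum is $y(D)=\sum_{(l,i)\in D}\xi_{l,i}e_i$. Given a vector $a_j$, the *cost* of $D$ is the negative logarithm of a p-value:

$$c_j(D)=-\log P\big(a_j^\top y'(D)\ge a_j^\top y(D)\,\big|\,\xi\big).$$

Here $y'(D)$ is computed from an independent copy of the array. Costs are nonnegative and almost surely finite, and they satisfy

$$P(c_j(D)\ge z)\le e^{-z}\qquad(z\ge0).\tag{1}$$

> **Algorithm 1: Probe($K,p$)**
>
> **Input:** A polyhedron $K$ given by at most $k$ inequalities, with $P(X\notin K)\le p$.
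>
> **1. Bound the polyhedron.** Intersect $K$ with a compact box that $X$ leaves with probability at most $\delta p/2$. Write the result as $K'=\{x:a_j^\top x\le b_j,\ j=1,\dots,\bar k\}$, where $\bar k\le k+2d$.
>
> **2. Choose a pattern.** A pattern consists of at most $\nu$ disjoint rectangles, each labelled by an index $j\in\{1,\dots,\bar k\}$, together with at most $\nu$ coordinates. Choose one uniformly.
>
> **3. Draw importance samples.** Independently for each labelled rectangle $(D,j)$, draw the entries of $D$ with density proportional to $\exp(\min\{c_j(D),\Lambda\})$ relative to their nominal law.
>
> **4. Stretch to a vertex.** Let $V$ be the linear span of the sampled sums $y(D)$ and the chosen coordinate vectors. Return a uniformly chosen vertex of $K'\cap V$, or the origin if this set is empty.

**Proposition 1.** *Suppose Assumption 1 holds. For every set $H=\{x:a_0^\top x>b_0\}$ with $P(X\in K\cap H)\ge\delta p$, the output of Algorithm 1 lies in $K\cap H$ with probability at least $A^{-28\nu}$.*

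**Remark 1.** The idea of the proof is as follows. Take a typical array whose sum lies in $K\cap H$. Cut its rows into blocks, closing a block as soon as it looks much more extreme to $H$ than to every known inequality.

Just before a block closes, some known inequality still accounts for its rarity, so Step 3 can imitate it. Once it has closed, the block is cheap from the viewpoint of all known inequalities. Blocks can then be duplicated or deleted without leaving $K$, provided their total length and total cost are preserved. This is an integer program with two constraints, and it has an optimal solution that uses only $O(\log(mL))$ distinct blocks. Divisibility is what makes a duplicated block a legitimate part of a scenario.

## 3 A RETROSPECTIVE APPROXIMATION SCHEME FOR VAR AND CVAR OPTIMISATION

Algorithm 2 solves a sequence of approximating problems. Each uses a lower model $\hat\ell\le\ell$, the maximum of the pieces found so far. The model is explicit, so optimising it needs no oracle calls. The importance samples serve to test the model at the resulting decision.

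> **Algorithm 2: Retrospective approximation with probing**
>
> **Input:** Level $\beta$, accuracy $\varepsilon\in(0,1)$, failure probability $\zeta\in(0,1)$, and the risk measure (VaR or CVaR).
>
> Set $\delta=\varepsilon/(8k)$, $n=\lceil A^{28\nu}\log(k/\zeta)\rceil$ and $\mathcal P=\{2^{-s}:s=0,1,\dots;\ 2^{-s}\ge\delta^2\beta^4\}$. Initialise $\hat\ell$ by one oracle call. For CVaR, include the zero function in the maximum defining $\hat\ell$.
>
> **1. Optimise the model.** Let $\hat\theta$ minimise the chosen risk measure of $\hat\ell(X,\theta)$ at level $\beta$.
>
> **2. Probe every level.** For each $p\in\mathcal P$, let $u_p$ be the VaR of $\hat\ell(X,\hat\theta)$ at level $p$, with $u_1=-\infty$. Let $K_p=\{x:\hat\ell(x,\hat\theta)\le u_p\}$. Call the oracle, with decision $\hat\theta$, at
> - $n$ independent draws of $X$ conditioned on $X\notin K_p$, if this event has positive probability;
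> - $n$ independent outputs of Probe($K_p,p$), if $p<1$.
>
> **3. Update or stop.** If some call finds $\ell>\hat\ell$, add the returned piece to $\hat\ell$ and go to Step 1. Otherwise return $\hat\theta$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Algorithm 2 makes at most*

$$\exp\left\{C\left(\frac Lm+\log\frac{kdmL}{\varepsilon}\right)\log^2(mL)\right\}\log\frac2\zeta\tag{2}$$

*oracle calls. If the factors are infinitely divisible, then with $m=\lceil100L^2\rceil$ it makes at most*

$$\left(\frac{kdL}{\varepsilon}\right)^{C\log L}\log\frac2\zeta\tag{3}$$

*calls. With probability at least $1-\zeta$, the output of the VaR version satisfies*

$$v_{(1+\varepsilon)\beta}(\hat\theta)\le\min_\theta v_\beta(\theta).\tag{4}$$

*If $\ell\ge0$ and $\ell(X,\theta)$ is square-integrable for every $\theta$, then with probability at least $1-\zeta$ the output of the CVaR version satisfies*

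$$C_\beta(\hat\theta)\le(1+\varepsilon)c_\beta+\varepsilon\beta\,\|\ell(X,\hat\theta)\|_2.\tag{5}$$

The constant $C$ depends on neither the laws of the factors, the set $\Theta$, nor the coefficients of the pieces. The bound (3) is $\beta^{-o(1)}$ whenever $\log(kd/\varepsilon)=o(L/\log L)$, so the dimension may grow almost polynomially in $1/\beta$.

The last term in (5) is usually negligible. Since $E\ell\le C_\beta$, the mild condition $\|\ell(X,\hat\theta)\|_2\le\beta^{-1}E\ell(X,\hat\theta)$ turns (5) into the relative regret bound $C_\beta(\hat\theta)\le\frac{1+\varepsilon}{1-\varepsilon}c_\beta$.

**Remark 2.** Theorem 1 counts oracle calls only, and we make no claim about running time or practical constants. Its setting does not contain that of Deo, Murthy and Sarker (2022), who allow nonlinear losses and copula dependence, and whose estimator uses only loss values. Also, for a general recourse problem $k$ can be exponential in the size of the program.

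## 4 LOWER BOUNDS ON THE NUMBER OF ORACLE CALLS

We next examine whether the features of (2) and (3) are necessary. Call a randomised algorithm *successful* for a given law and piece bound if it achieves (4) with $\varepsilon=1/8$ and probability at least $2/3$ on every nonnegative, square-integrable loss satisfying Assumption 2. An algorithm that always achieves (5) in this sense is also called successful. The algorithm may know the law, compute without limit, and query adaptively anywhere in $\mathbb R^d\times\Theta$.

**Theorem 2.** *There is an absolute constant $\beta_0>0$ such that the following hold for $\beta\le\beta_0$, with $\Theta=[0,1]$ and pieces that are also affine in $\theta$.*

1. *If $L\le d\le e^{\sqrt L}$, there are $d$ independent Poisson factors for which every successful algorithm with $k=2d$ needs $d^{\,c\log L}$ calls in the worst case.*
2. *If $1\le m\le\log_2(1/(2\beta))$, there are $d=O(L/m)$ independent factors, each a sum of $m$ independent random signs, for which every successful algorithm with $k=2d+2$ needs $\beta^{-1/m}/12$ calls.*
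3. *There is an infinitely divisible vector with $d=O(L)$ dependent coordinates for which every successful algorithm with $k=2d+2$ needs $\beta^{-1/3}/6$ calls.*

In the range of part 1, and at fixed accuracy, the worst-case complexity over independent infinitely divisible factors is therefore

$$d^{\,\Theta(\log\log(1/\beta))}.$$

In particular, no polynomial bound holds over this class. Part 2 matches (2) up to powers of $\log L$ in the exponent. Part 3 shows that divisibility of the vector alone is insufficient.

## 5 PROOFS

**Proof of Proposition 1:** Let $\mathcal E=\{X\in K'\cap H\}$ and $\mu=P(\cdot\mid\mathcal E)$. The choice of the box gives

$$P(\mathcal E)\ge\delta p/2\ge e^{-\Lambda},\qquad P(X\in H)\le P(\mathcal E)+2p\le(A/2)P(\mathcal E).\tag{6}$$

Each inequality defining $K'$ is violated with probability at most $p$. We also have $g\ge4$ and $\log(1/p)\le4L+2g$, so $2\le\Lambda\le4L+3g\le A-1$.

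Define the costs $c_0(D)$ from $a_0$; they appear only in the analysis. There are at most $A^2$ pairs consisting of a rectangle and an index in $\{0,\dots,\bar k\}$.

*Step 1: a budget for costs.* Let $\mathcal O_r$ be the event that some $r$ disjoint rectangles $D_s$ and indices $j_s\in\{0,\dots,\bar k\}$ satisfy

$$\sum_{s=1}^rc_{j_s}(D_s)\ge\Lambda+8gr.$$

Costs of fixed disjoint rectangles are independent under $P$. By (1), each has $E\exp\{(1-1/\Lambda)c_j(D)\}\le\Lambda$. Markov's inequality, a union bound and (6) give

$$\mu(\mathcal O_r)\le e^{\Lambda}A^{2r}\Lambda^r\exp\{-(1-1/\Lambda)(\Lambda+8gr)\}\le eA^{-r}.\tag{7}$$

Hence no $\mathcal O_r$ occurs, with $\mu$-probability at least $7/8$.

*Step 2: no row has many heavy intervals.* Call an interval within a single row *heavy* if its cost $c_0$ is at least $16g$, and *light* otherwise. Let $T_l$ be the largest number of disjoint heavy intervals in row $l$, and let $T=\sum_lT_l$. For $r\ge\Lambda/(8g)$, the event $T\ge r$ implies $\mathcal O_r$. Summing (7) yields $E_\mu T\le\Lambda/(8g)+1\le\rho$.

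Let $\mathcal M$ record the multiset of entries in each column. The event $\mathcal E$ is determined by $\mathcal M$. Given $\mathcal M$, the columns are therefore arranged by independent uniform permutations, under $\mu$ as well as under $P$. In particular, all rows have the same conditional law, and the entries within a row are conditionally independent. By Markov's inequality, with $\mu$-probability at least $7/8$,

$$E[T_1\mid\mathcal M]=E[T\mid\mathcal M]/m\le8\rho/m.\tag{8}$$

For positive integers $u,v$ we have

$$P(T_1\ge u+v\mid\mathcal M)\le P(T_1\ge u\mid\mathcal M)\,P(T_1\ge v\mid\mathcal M).\tag{9}$$

To see this, stop at the first column by which $u$ disjoint heavy intervals have been completed. The remaining entries are independent of those already read. They must contain $v$ further disjoint heavy intervals, which is no more likely than the whole row containing $v$.

Suppose (8) holds. If $m\ge100L^2$, then $\rho\le5L/4$, and (9) gives $P(T_1\ge3\mid\mathcal M)\le(8\rho/m)^3\le1/(8m)$. Otherwise $P(T_1\ge\lceil8e\rho/m\rceil\mid\mathcal M)\le1/e$, and (9) gives $P(T_1\ge R\mid\mathcal M)\le1/(8m)$. In both cases a union bound over the rows costs at most $1/8$. Thus the event

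$$\mathcal G=\mathcal E\cap\{\text{no }\mathcal O_r\text{ occurs}\}\cap\{T_l<R\text{ for all }l\}$$

has $\mu(\mathcal G)\ge1/2$.

On $\mathcal G$, every row splits into at most $R$ light intervals and fewer than $R$ single entries. Indeed, read the row from the left and repeatedly cut off the shortest heavy prefix. Each such prefix is a light or empty interval followed by one entry, and the final remainder is light or empty.

*Step 3: cutting the rows into blocks.* Work on $\mathcal G$. For a run $B$ of complete rows, let $|B|$ be its length and put $c_*(B)=\max_{1\le j\le\bar k}c_j(B)$. Call $B$ *anomalous* if

$$c_0(B)\ge c_*(B)+20g.$$

Starting from the first row, repeatedly cut off the shortest anomalous prefix. This produces anomalous blocks $B_1,\dots,B_r$ and a remainder $B_{r+1}$, which is empty or not anomalous. An empty remainder has sum and costs zero. Each block with its last row removed is also empty or not anomalous.

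Suppose $r\ge1$, and set $w_s=\lceil c_*(B_s)/g\rceil$ for $s\le r$. Apply the budget of Step 1 with index $0$ on the blocks and a maximising index on the remainder. This gives

$$g\sum_{s\le r}w_s+c_*(B_{r+1})\le\sum_{s\le r}\big(c_0(B_s)-19g\big)+c_*(B_{r+1})<\Lambda+8g(r+1)-19gr<\log\frac1p.\tag{10}$$

In particular $\sum_sw_s\le L+2$.

*Step 4: a few distinct blocks suffice.* Still assuming $r\ge1$, consider the finite set

$$\mathcal N=\Big\{z\in\mathbb Z_{\ge0}^r:\ \sum_sz_s|B_s|=\sum_s|B_s|,\quad\sum_sz_sw_s=\sum_sw_s\Big\},$$

where the sums run over $s\le r$. It contains the all-ones vector. Choose a vertex $z$ of its convex hull that maximises $\sum_sz_s\,a_0^\top y(B_s)$, and put

$$x=\sum_{s\le r}z_s\,y(B_s)+y(B_{r+1}).$$

Then $a_0^\top x\ge a_0^\top X$, so $x\in H$.

We claim that $x\in K'$. Suppose instead that $a_j^\top x>b_j$ for some $j\ge1$. Divide the $m$ rows of an independent array into $z_s$ runs of length $|B_s|$, for each $s\le r$, and one run of length $|B_{r+1}|$. These runs are independent, and the law of a run's sum depends only on its length. The probability that every run does at least as well in direction $a_j$ as its corresponding block is

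$$\exp\Big\{-\sum_sz_sc_j(B_s)-c_j(B_{r+1})\Big\}\ge\exp\Big\{-g\sum_sw_s-c_*(B_{r+1})\Big\}>p,$$

by (10). On that event the sum of the independent array violates inequality $j$. This contradicts the bound $p$ on its violation probability, and proves the claim.

Next, $z$ has at most $t_*$ nonzero entries. Every subset of its support has total length in $[0,m]$ and total weight in $[0,L+2]$, both integers. If the support had more than $t_*$ elements, two distinct subsets $I,I'$ would share both totals. The two vectors $z\pm(\mathbf 1_I-\mathbf 1_{I'})$ would then lie in $\mathcal N$ and have midpoint $z$. This is impossible for a vertex.

If $r=0$, take $x=X=y(B_1)$, which lies in $K'\cap H$ on $\mathcal G$.

Now list the following rectangles, omitting empty ones:

- the remainder $B_{r+1}$;
- each block used in $x$, with its last row removed;
- the light intervals in the last row of each such block.

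These are disjoint, and there are at most $\nu$ of them. The last rows also contain at most $\nu$ leftover single entries. The point $x$ lies in the span of the sums of the listed rectangles and the coordinate vectors of these entries.

Each listed rectangle is light or is a non-anomalous run. It also has $c_0(D)<\Lambda+8g$, because $\mathcal O_1$ does not occur. It can therefore be given a label $j\ge1$ such that

$$c_0(D)\le\min\{c_j(D),\Lambda\}+20g.\tag{11}$$

*Step 5: change of measure.* For a pattern $\pi$, let $F_\pi$ be the event that all its labelled rectangles satisfy (11) and its span $V$ meets $K'\cap H$. This event depends only on the entries in the rectangles of $\pi$. We have shown that $\mathcal G\subset\bigcup_\pi F_\pi$, so

$$\sum_\pi P(F_\pi\cap\{X\in H\})\ge P(\mathcal E)/2.\tag{12}$$

The conditional probability of $X\in H$, given those entries, is a nondecreasing function of the independent variables $a_0^\top y(D)$, $D\in\pi$. Independent copies of these variables are all at least as large as the observed values with probability $\exp\{-\sum_Dc_0(D)\}$. Hence

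$$P(X\in H\mid\text{entries in the rectangles of }\pi)\le P(X\in H)\exp\Big\{\sum_{D\in\pi}c_0(D)\Big\}.\tag{13}$$

Let $P_\pi$ be the law used in Step 3 of Algorithm 1. By (1), the normalising constant for each rectangle is at most $1+\Lambda\le A$. Thus (11) implies that, on $F_\pi$,

$$\exp\Big\{\sum_{D\in\pi}c_0(D)\Big\}\le A^{21\nu}\,\frac{dP_\pi}{dP}.$$

Combining this with (13), (12) and (6) gives $\sum_\pi P_\pi(F_\pi)\ge A^{-21\nu-1}$.

There are at most $(A^2+1)^\nu(d+1)^\nu\le A^{4\nu}$ patterns. The polytope $K'\cap V$ has dimension at most $2\nu$, so it has at most $(\bar k+1)^{2\nu}\le A^{2\nu}$ vertices. If it meets the halfspace $H$, one of its vertices lies in $H$. The output therefore lies in $K'\cap H$ with probability at least $A^{-4\nu}A^{-21\nu-1}A^{-2\nu}\ge A^{-28\nu}$. ∎

**Proof of Theorem 1:** Every stage except the last adds a new piece, so there are at most $k$ stages and at most $1+2k|\mathcal P|n$ calls. We have $|\mathcal P|=O(L+g)$ and $g=O(\log(kdmL/\varepsilon))$. In general $\nu g=O((g+L/m)\log^2(mL))$, which gives (2). For $m=\lceil100L^2\rceil$ we have $R=3$ and $\nu=O(\log L)$, which gives (3).

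For the accuracy, consider one stage and evaluate all losses at $(X,\hat\theta)$. Suppose that for some piece $j$ and some $p\in\mathcal P$,

$$P(\hat\ell\le u_p<\ell_j)\ge\delta p\qquad\text{or}\qquad P(u_p<\hat\ell<\ell_j)\ge\delta p.\tag{14}$$

In the first case, Proposition 1 shows that each output of Probe($K_p,p$) finds $\ell>\hat\ell$ with probability at least $A^{-28\nu}$. In the second case, each conditional draw does so with probability at least $\delta\ge A^{-28\nu}$. Either way, the stage stops with probability at most $\zeta/k$.

Thus, with probability at least $1-\zeta$, both inequalities in (14) fail for all $j$ and $p$ at termination. On this event,

$$P(\ell>\max\{\hat\ell,u_p\})\le2k\delta p\qquad(p\in\mathcal P).$$

Write $\eta=\delta^2\beta^4$. Given $u\in\mathbb R$, take the smallest $p\in\mathcal P$ with $p\ge P(\hat\ell>u)$. Then $u_p\le u$ and $p\le2P(\hat\ell>u)+2\eta$. It follows that

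$$P(\ell>u)\le(1+\varepsilon/2)P(\hat\ell>u)+\varepsilon\eta/2\qquad\text{for all }u.\tag{15}$$

Let $\hat v$ be the VaR of $\hat\ell$ at level $\beta$. In the VaR version, $\hat v\le\min_\theta v_\beta(\theta)$ because the model is a lower bound for every decision. By (15), $P(\ell>\hat v)\le(1+\varepsilon)\beta$, which proves (4).

In the CVaR version, $\hat v\ge0$ and $\hat v+\beta^{-1}E(\hat\ell-\hat v)^+\le c_\beta$ for the same reason. Integrating (15) and using Chebyshev's inequality,

$$C_\beta(\hat\theta)\le\hat v+\frac1\beta\int_{\hat v}^\infty P(\ell>u)\,du\le(1+\varepsilon)c_\beta+\frac1\beta\int_0^\infty\min\Big\{\eta,\frac{\|\ell\|_2^2}{u^2}\Big\}du.$$

The last term equals $2\delta\beta\|\ell\|_2$, which proves (5). ∎

**Proof of Theorem 2:** In each part we construct a convex piecewise linear function $h_\emptyset\ge0$ and affine functions $h_S$, $S\in\mathcal S$, with four properties:

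- (a) for each $x\in\mathbb R^d$, at most one $S$ has $h_S(x)>h_\emptyset(x)$;
- (b) $P(h_\emptyset(X)>0)\le\beta$ and $Eh_\emptyset(X)\le\beta/8$;
- (c) $P(h_S(X)\ge1)\ge2\beta$ for every $S$;
- (d) $\beta\,\|\max\{h_\emptyset(X),h_S(X),1/2\}\|_2\le1/2$ for every $S$.

These force $|\mathcal S|/3$ calls, as follows. Take $\ell(x,\theta)=\theta h(x)+(1-\theta)/2$, where $h$ is either $h_\emptyset$ or $\max\{h_\emptyset,h_S\}$. The oracle returns a piece active for $h$, breaking ties by a fixed rule that prefers the pieces of $h_\emptyset$. By (d), the last term of (5) is at most $1/16$.

If $h=h_\emptyset$, then (b) gives $v_\beta(1)=0$ and $C_\beta(1)\le1/8$. Every $\theta\le1/2$ has loss at least $1/4$, and so violates both (4) and (5).

If $h=\max\{h_\emptyset,h_S\}$, then $\theta=0$ has VaR and CVaR equal to $1/2$. By (c), every $\theta>1/2$ has loss at least $3/4$ with probability at least $2\beta$, and so violates both guarantees.

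Run an algorithm making at most $N$ calls on the two losses with the same random seed. By (a), for uniformly random $S$ the two runs differ with probability at most $N/|\mathcal S|$. The probabilities of returning $\hat\theta>1/2$ must differ by at least $1/3$, so $N\ge|\mathcal S|/3$.

*Part 1.* Let $J=\lfloor\frac14\log_2L\rfloor$ and $q=\lfloor d/J\rfloor$. Divide $Jq$ of the coordinates into $J$ classes of size $q$; the loss ignores the rest. Define

$$w_s=J2^J+2^{s-1}\quad(s=1,\dots,J),\qquad W=\sum_sw_s.$$

The all-ones vector is the only nonnegative integer solution of $\sum_sw_sz_s=W$. Indeed, $\sum_sz_s>J$ makes the left side too large, and $\sum_sz_s<J$ makes it too small. If $\sum_sz_s=J$, then $2^J-1$ is written as a sum of $J$ powers of two, and this must be its binary expansion.

Define $u$ by $e^{-J-uW}q^{-J}=2\beta$, and give each factor in class $s$ the Poisson law of mean $e^{-uw_s}/q$. For large $L$ we have $W\le L^{1/3}$ and $J\log q=O(\sqrt L\log L)$, so $u\ge L^{2/3}/2$.

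Let $N_s(x)$ be the sum of the coordinates in class $s$. Put $Y(x)=\sum_sw_sN_s(x)$ and $\Delta(x)=W-Y(x)$. Let $\mathcal S$ consist of the $q^J$ sets containing one coordinate from each class, and define

$$t(x)=\max\Big\{0,\ \max_s|N_s(x)-1|-W\Delta(x),\ \max_i(-qx_i)\Big\},$$

$$h_\emptyset(x)=4Jt(x),\qquad h_S(x)=2\sum_{i\in S}x_i-(2J-1)\big(1+W\Delta(x)\big).$$

Together these involve at most $d+2J+2\le2d$ pieces.

For (a), set $x_i'=x_i+t(x)/q\ge0$. The class totals of $x'$ are at most $1+W\Delta+2t$. If some coordinate in $S$ holds at most half of its class total in $x'$, then

$$2\sum_{i\in S}x_i\le(2J-1)(1+W\Delta+2t),$$

and so $h_S(x)\le h_\emptyset(x)$. At most one $S$ holds more than half of the total in every class, which proves (a).

For (c), the point $\sum_{i\in S}e_i$ has probability at least $e^{-J-uW}q^{-J}=2\beta$, and $h_S$ equals $1$ there.

For (b), consider a nonnegative integer point. If $\Delta=0$, then every $N_s=1$ by the uniqueness shown above. If $\Delta\ge1$, then $|N_s-1|\le W\le W\Delta$. So $h_\emptyset$ vanishes unless $Y>W$, in which case $h_\emptyset\le8JWY$. Since $Ee^{uY}\le e^J$, we have $P(Y\ge y)\le e^{J-uy}$. Both $P(h_\emptyset>0)$ and $Eh_\emptyset$ are therefore at most

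$$32JW^2e^{J-u(W+1)}=64\beta\,JW^2e^{2J}q^Je^{-u}.$$

This is below $\beta/8$ for large $L$, because $u\ge L^{2/3}/2$ while the other factors multiplying $\beta$ have logarithm $O(\sqrt L\log L)$.

For (d), both $h_\emptyset(X)$ and $h_S(X)$ are at most $8JWY$, and $\|Y\|_2\le\sqrt2W$. Finally, $d\ge L$ gives $q\ge\sqrt d$ for large $L$, so $q^J/3\ge d^{\,c\log L}$.

*Part 2.* Let $d=\lfloor m^{-1}\log_2(1/(2\beta))\rfloor$ and $\mathcal S=\{-1,1\}^d$. Define

$$h_\emptyset(x)=d\,(\|x\|_\infty/m-1)^+,\qquad h_S(x)=S^\top x/m-(d-1).$$

If $S_ix_i\le0$ for some $i$, then $h_S(x)\le(d-1)(\|x\|_\infty/m-1)\le h_\emptyset(x)$. This proves (a). Almost surely $h_\emptyset(X)=0$ and $h_S(X)\le1$, giving (b) and (d). Property (c) follows from $P(X=mS)=2^{-md}\ge2\beta$. Lastly, $2^d/3\ge\beta^{-1/m}/12$.

*Part 3.* Use the functions of Part 2 with $m=1$ and $d=\lfloor\frac13\log_2(1/\beta)\rfloor$. Let $X$ be the sum of a Poisson number $Z$ of independent uniform points of $\{-1,1\}^d$, where $Z$ has mean $\lambda=4\beta2^d\le4\beta^{2/3}$.

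Property (a) is unchanged. For small $\beta$ we have $P(X=S)\ge\lambda e^{-\lambda}2^{-d}\ge2\beta$, which gives (c). Since $h_\emptyset(X)\le d(Z-1)^+$, both quantities in (b) are at most $d\lambda^2/2\le\beta/8$ for small $\beta$. Both functions are at most $dZ$, which gives (d). Lastly, $2^d/3\ge\beta^{-1/3}/6$. ∎
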